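# Optimal Backward Errors for Overdetermined Least Squares with Arbitrary Constraints and Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size of the optimal backward error is determined for the problem of minimizing $\|B-AU\|_F^2+g(U)$. The function $g$ is arbitrary, so the feasible set may be nonconvex or discrete. Perturbations of the $m\times n$ matrix $A$ are measured in the Frobenius norm. If $m\ge n+\operatorname{rank}B$, then the squared size is the value of a convex program and has an explicit dual formula. No weaker condition on $m$ serves for every $g$. If the part of $A$ orthogonal to $B$ has full column rank, then the optimal perturbation is unique when it exists, and its first order estimate obeys a sharp error bound that does not depend on $g$.

For one right side, a convex feasible set and a nonzero approximate solution, a simpler formula holds for matrices of every shape, and one damped problem estimates it within a factor $\sqrt2$. This gives the exact condition number, with respect to $A$, at any unique nonzero solution over a polyhedron, degenerate or not. It also gives the backward error when linear inequality constraints are perturbed row by row. In contrast, the backward error of the Lasso with fewer rows than columns is NP-hard to evaluate.

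**Keywords:** optimal backward errors, condition numbers, constrained least squares, convex duality.

## 1 Introduction

**Beyond the Normal Equations.** The optimal backward error of an approximate solution is the smallest change in the data that makes it exact. For unconstrained least squares its size was found by Waldén, Karlson and Sun [21]. Grcar [11] regarded it as a projection onto the zeros of a smooth residual function. He estimated the projection by linearizing that function, and he evaluated the condition number from the estimate. His open questions 1, 7 and 11 ask how good the estimate is, what happens under linear constraints, and what the method gives for other problems.

Many least squares problems have no smooth residual function. Nonnegative least squares and the Lasso are characterized by inequalities. For integer least squares or best subset selection, a solution must be compared with distant competitors. This paper treats all of them together, as minimizations of

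$$f_A(U)=\|B-AU\|_F^2+g(U).$$

**Optimal Backward Errors.** Let $\mu(X)$ be the least $\|E\|_F$ for which $X$ is a global minimizer of $f_{A+E}$. The main result is that, if $m\ge n+\operatorname{rank}B$, then for every $g$,

$$\mu(X)^2=\sup\Big\{\sum_i t_i\big(f_A(X)-f_A(Y_i)\big)-\big\|V(I+W)^{-1/2}\big\|_F^2\Big\}.\tag{1}$$

The supremum is over finitely many feasible $Y_i$ and weights $t_i\ge0$ with $I+W\succ0$, where

$$W=\sum_i t_i\,(XX^t-Y_iY_i^t),\qquad V=\sum_i t_i\big[(AX-B)X^t-(AY_i-B)Y_i^t\big].$$

Thus a projection onto a nonconvex set of matrices has no duality gap. One consequence concerns the estimate $\mu^{\rm lin}$ obtained by linearizing in $E$. Let $\sigma_\perp$ be the smallest singular value of the part of $A$ orthogonal to $B$. If $\sigma_\perp>0$ and $\mu$ is finite, then $|\mu-\mu^{\rm lin}|\le\mu^2/(2\sigma_\perp)$, with no smoothness or constraint qualification.

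Now consider $\min_{u\in\mathcal X}\|b-Au\|$ for a convex set $\mathcal X$ and a matrix of any shape. If $0\ne x\in\mathcal X$, $r=b-Ax$, and $T$ is the tangent cone at $x$, then

$$\mu(x)=\max_{p\in T,\ \|p\|=1}\ \frac12\left(\Big\|Ap+\frac r{\|x\|}\Big\|-\Big\|Ap-\frac r{\|x\|}\Big\|\right)_+ .\tag{2}$$

**Condition Numbers.** If $\mathcal X$ is a polyhedron and $x_0\neq0$ is the unique solution, with residual $r_0$, then the absolute condition number with respect to $A$ is exactly

$$\frac{(\|r_0\|^2+\|x_0\|^2\sigma^2)^{1/2}}{\sigma^2}.\tag{3}$$

Here $\sigma$ is the smallest singular value of $A$ restricted to the critical cone. The solution need not be a differentiable function of $A$.

**Applications.** Three applications are given.

1. The backward error is found when linear inequality constraints also are perturbed, each within its own tolerance.
2. When $m\ge n+\operatorname{rank}B$, the backward errors of principal subspace and Procrustes problems are given by semidefinite programs. For any bounded feasible set, an exact solver yields an approximate test of the backward error.
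3. For the Lasso with $m<n$, evaluating the backward error is NP-hard.

**Plan of This Paper.** Section 2 fixes notation. Section 3 proves the underlying duality theorem. Sections 4 and 5 treat backward errors and condition numbers, each beginning with the literature. Section 6 has the applications, and Section 7 concludes.

## 2 Numerical Analysis Background

All data are real. Vector norms are Euclidean, $\langle M,N\rangle=\operatorname{tr}(M^tN)$, and $\alpha_+=\max\{\alpha,0\}$. A minimum over the empty set is $+\infty$.

**Problem 2.1 (Penalized Least Squares)** *Given $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times d}$ and any $g:\mathbb R^{n\times d}\to\mathbb R\cup\{+\infty\}$, minimize $f_A(U)=\|B-AU\|_F^2+g(U)$.*

A matrix $U$ is *feasible* if $g(U)<\infty$. A constraint $U\in\mathcal X$ is expressed by the indicator function of $\mathcal X$, which is $0$ on the set and $+\infty$ elsewhere. For a feasible $X$, the size of the optimal backward error is

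$$\mu(X)=\min\{\|E\|_F:\ X\text{ minimizes }f_{A+E}\}.\tag{4}$$

The admissible $E$ form a closed set, so a finite minimum is attained.

Perturbations of $B$ are included in this form. To measure the perturbations of $A$ and $B$ by $\|[E,\theta F]\|_F$, take $[A,\theta B]$ as the coefficient matrix and $0$ as the right side, and let $g$ fix the last $d$ rows of the unknown at $-I/\theta$. The condition $m\ge n+\operatorname{rank}B$ then reads $m\ge n+d$.

Let $\mathcal P$ be the orthogonal projection onto the column space $\operatorname{col}(B)$, and put

$$A_\perp=(I-\mathcal P)A,\qquad \sigma_\perp=\min_{\|p\|=1}\|A_\perp p\|.$$

Note that $\sigma_\perp>0$ implies $m\ge n+\operatorname{rank}B$.

When $d=1$ the notation is $b$, $x$, $r=b-Ax$, and $\rho=\|r\|/\|x\|$. The tangent cone $T(x)$ of a convex set $\mathcal X$ is the closure of $\{t(u-x):u\in\mathcal X,\ t\ge0\}$.

## 3 Pertinent Convex Analysis

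### 3.1 Gram Functions

The objective $f_C$ depends on a coefficient matrix $C$ only through $C^tC$ and $B^tC$, and it is affine in these products.

**Definition 3.1 (Gram Function)** *A Gram function of $C\in\mathbb R^{m\times n}$ has the form*

$$\ell(C)=\langle W,C^tC\rangle+2\langle Z,B^tC\rangle+c,\qquad W=W^t.$$

With $V=AW+BZ$, define

$$\hat\ell(E,H)=\ell(A)+2\langle V,E\rangle+\langle W,H\rangle .$$

Then $\ell(A+E)=\hat\ell(E,E^tE)$. The equation $H=E^tE$ will be relaxed to membership in

$$\mathcal K=\{(E,H):H\succeq E^tE\}=\left\{(E,H):\begin{bmatrix}I&E\\E^t&H\end{bmatrix}\succeq0\right\}.$$

This set is closed and convex, and its subsets $\{\operatorname{tr}H\le t\}$ are compact. The relaxation amounts to appending the rows $(H-E^tE)^{1/2}$ to $A+E$ and zero rows to $B$. The next lemma folds those rows back into the original $m$ at no cost.

**Lemma 3.2 (Folding)** *Suppose $m\ge n+\operatorname{rank}B$ and $(E,H)\in\mathcal K$.*

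⇒ *There is an $E'$ with $\|E'\|_F^2\le\operatorname{tr}H$ such that $\ell(A+E')=\hat\ell(E,H)$ for every Gram function $\ell$.*

⇒ *If $\sigma_\perp>0$ and $H\neq E^tE$, then the inequality is strict.*

*Proof.* Since $\operatorname{col}(B)^\perp$ has dimension at least $n$, one can write $A_\perp=QR$, where $R$ is $n\times n$ and $Q$ has $n$ orthonormal columns in $\operatorname{col}(B)^\perp$. Put $G=H-E^tE$ and

$$\hat Q=\begin{bmatrix}Q\\0\end{bmatrix},\qquad \hat C=\begin{bmatrix}(I-\mathcal P)(A+E)\\G^{1/2}\end{bmatrix}.$$

Factor $\hat C=\Omega R'$, where $\Omega$ has $n$ orthonormal columns. An orthogonal matrix can be moved between the two factors. By the polar decomposition it may therefore be assumed that $S=R'R^t$ is symmetric positive semidefinite.

Define $E'$ by $A+E'=\mathcal P(A+E)+QR'$. Then

$$B^t(A+E')=B^t(A+E),\qquad (A+E')^t(A+E')=(A+E)^t(A+E)+G,$$

which proves the assertion about Gram functions. Moreover,

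$$\|E'\|_F^2=\|\mathcal PE\|_F^2+\|R'-R\|_F^2,\qquad \operatorname{tr}H=\|\mathcal PE\|_F^2+\|\Omega R'-\hat QR\|_F^2.$$

Subtraction gives

$$\operatorname{tr}H-\|E'\|_F^2=2\operatorname{tr}\big((I-\hat Q^t\Omega)S\big)=\|(\Omega-\hat Q)S^{1/2}\|_F^2\ge0.$$

If this vanishes, then $\hat CR^t=\Omega S=\hat QS$, whose lower block says $G^{1/2}R^t=0$. When $\sigma_\perp>0$ the matrix $R$ is nonsingular, so $G=0$. ∎

### 3.2 Duality for the Metric Projection

For a Gram function with $I+W\succ0$, completing the square shows

$$\varphi(\ell):=\min_E\big\{\|E\|_F^2+\ell(A+E)\big\}=\ell(A)-\|V(I+W)^{-1/2}\|_F^2.\tag{5}$$

**Theorem 3.3 (Projection onto Gram Inequalities)** *Suppose $\mathcal L$ is a convex cone of Gram functions containing $0$. Let*

$$\mu=\min\{\|E\|_F:\ \ell(A+E)\le0\text{ for all }\ell\in\mathcal L\},$$

$$\hat\mu^2=\min\{\operatorname{tr}H:\ (E,H)\in\mathcal K,\ \hat\ell(E,H)\le0\text{ for all }\ell\in\mathcal L\}.$$

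⇒ *For every $m$, $\ \mu^2\ge\hat\mu^2=\sup\{\varphi(\ell):\ell\in\mathcal L,\ I+W\succ0\}$.*

⇒ *If $m\ge n+\operatorname{rank}B$, then $\mu=\hat\mu$.*

⇒ *If $\sigma_\perp>0$ and $\mu<\infty$, then exactly one $E$ attains $\mu$.*

*Proof.* (Part 1.) The choice $H=E^tE$ shows $\mu\ge\hat\mu$. Lemma 3.2 gives the reverse inequality when $m\ge n+\operatorname{rank}B$.

(Part 2.) If $(E,H)$ is admissible for $\hat\mu$, and $\ell\in\mathcal L$ has $I+W\succ0$, then

$$\operatorname{tr}H\ge\operatorname{tr}H+\hat\ell(E,H)=\|E\|_F^2+\ell(A+E)+\langle I+W,H-E^tE\rangle\ge\varphi(\ell).$$

So the supremum is at most $\hat\mu^2$. It is at least $\varphi(0)=0$.

(Part 3.) Let $0\le t<\hat\mu^2$. Each point of the compact set $\mathcal K\cap\{\operatorname{tr}H\le t\}$ has $\hat\ell>0$ for some $\ell\in\mathcal L$. Finitely many functions $\ell_1,\dots,\ell_k$ therefore suffice for all its points. Consider

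$$\Gamma=\big\{\big(\operatorname{tr}H,\hat\ell_1(E,H),\dots,\hat\ell_k(E,H)\big):(E,H)\in\mathcal K\big\}+\mathbb R_+^{k+1}.$$

This set is convex and omits $(t,0,\dots,0)$. It is closed because the sublevel sets of $\operatorname{tr}H$ in $\mathcal K$ are compact. Strict separation gives $\alpha_0,\dots,\alpha_k\ge0$ and $\delta>0$ with

$$\alpha_0\operatorname{tr}H+\sum_{i\ge1}\alpha_i\hat\ell_i(E,H)\ge\alpha_0t+\delta\quad\text{on }\mathcal K .$$

Taking $E=0$ and large $H$ shows $\alpha_0I+\sum\alpha_iW_i\succeq0$. Choose $\eta>0$ with $\eta t\le\delta$, and put $\ell=\sum\alpha_i\ell_i/(\alpha_0+\eta)$. Then $I+W\succ0$. Since $\operatorname{tr}H\ge0$, also $\operatorname{tr}H+\hat\ell(E,H)\ge t$ on $\mathcal K$. Setting $H=E^tE$ gives $\varphi(\ell)\ge t$.

(Part 4.) Suppose $E_1$ and $E_2$ attain $\mu$. The midpoint $(E,H)$ of the pairs $(E_i,E_i^tE_i)$ is admissible for $\hat\mu$, and

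$$\operatorname{tr}H=\mu^2,\qquad H-E^tE=\tfrac14(E_1-E_2)^t(E_1-E_2).$$

If $\sigma_\perp>0$ and $E_1\ne E_2$, then Lemma 3.2 gives an admissible perturbation smaller than $\mu$, which is impossible. ∎

### 3.3 Example

The equations $Cx=b$, for $x\ne0$, correspond to the cone of functions $\ell(C)=t\|b-Cx\|^2$ with $t\ge0$. Here $W=txx^t$ and $V=-trx^t$, so

$$\varphi(\ell)=\frac{t\|r\|^2}{1+t\|x\|^2}.$$

The supremum is $\|r\|^2/\|x\|^2$, in agreement with Rigal and Gaches [18]. The example also shows that the supremum need not be attained.

## 4 Optimal Backward Errors

### 4.1 Literature on Optimal Backward Errors

1. Waldén, Karlson and Sun (1995) solved the unconstrained problem [21], and Sun (1996) allowed several right sides [20].

2. Karlson and Waldén (1997) introduced the estimate $\|(\|r\|^2I+\|x\|^2A^tA)^{-1/2}A^tr\|$ [14]. Grcar (2003) proved it asymptotically exact [11]. Gratton, Jiránek and Titley-Peloquin (2012) proved it always accurate within $\sqrt2$ [10].

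3. Cox and Higham (1999) gave bounds for equality and spherical constraints [8]. Malyshev (2001) found the optimal value for the latter [17]. For data least squares, Chang, Golub and Paige (2008) found a lower bound that is exact near the solution [7].

4. Hallman (2026) derived variational formulas for the unconstrained problem from indefinite linear algebra [13, lem. 5, thm. 4]. The cases $g=0$ of equations (2) and (7) are his.

No exact formula seems to have been published for linear inequality constraints, for nonsmooth penalties, or for general feasible sets.

Section 3 draws on ideas from other subjects. The alignment in Lemma 3.2 is the Procrustes description of the Bures–Wasserstein distance between Gram matrices [4]. Its convexity, and resolvents like the one in (5), are used in distributionally robust optimization [15]. The Wasserstein profile of [5] is a backward error in which each observation may be spread into a distribution. Beck [3] proved semidefinite relaxations of quadratic matrix programs exact when the constraints are few. In Theorem 3.3 the number of rows stays fixed and the constraints may be infinitely many.

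### 4.2 Exact Size for Arbitrary Penalties

**Theorem 4.1 (Size of the Optimal Backward Error)** *Suppose Problem 2.1 has $m\ge n+\operatorname{rank}B$, and $X$ is feasible.*

⇒ *Equation (1) holds.*

⇒ *With $N=A^tA+A^tE+E^tA+H$ and $P=(A+E)^tB$, the number $\mu(X)^2$ is the value of the convex program*

$$\min\big\{\operatorname{tr}H:\ H\succeq E^tE,\ \ X\text{ minimizes }\langle U,NU\rangle-2\langle P,U\rangle+g(U)\big\}.\tag{6}$$

⇒ *If $\sigma_\perp>0$ and $\mu(X)<\infty$, then the optimal backward error is unique.*

*Conversely, for any $A$ and $B$ with $m<n+\operatorname{rank}B$, there are $g$ and $X$ for which both (1) and (6) fail.*

*Proof.* For feasible $Y$ let $\ell_Y(C)=f_C(X)-f_C(Y)$. This is a Gram function with $W=XX^t-YY^t$ and $Z=(Y-X)^t$. The matrix $X$ minimizes $f_C$ exactly when every $\ell_Y(C)\le0$. Apply Theorem 3.3 to the convex cone generated by the $\ell_Y$. Its supremum is (1). Its inequalities $\hat\ell_Y\le0$ are the last constraint in (6).

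For the converse take $g(U)=-\|U\|_F^2$ and $X=0$. Then $X$ minimizes $f_C$ exactly when $B^tC=0$ and $C^tC\succeq I$. No such $C$ exists if $m<n+\operatorname{rank}B$, so $\mu(X)=\infty$. However, $E=-A$ and $H=A^tA+I$ are admissible in (6). The common value of (6) and the supremum in (1) is therefore finite. ∎

### 4.3 Accuracy of Linearization

The counterpart of Grcar's estimate for Problem 2.1 discards the term of $f_{A+E}$ that is quadratic in $E$:

$$\mu^{\rm lin}(X)=\min\big\{\|E\|_F:\ X\text{ minimizes }f_A(U)-2\langle B-AU,EU\rangle\big\}.$$

Its constraints are $\hat\ell_Y(E,0)\le0$, which are linear in $E$.

**Theorem 4.2 (Uniform Accuracy of Linearization)** *Suppose $\sigma_\perp>0$. Let $g$ be arbitrary and $X$ feasible.*

⇒ *If $\mu^{\rm lin}(X)\le\sigma_\perp/2$, then $\mu(X)\le2\mu^{\rm lin}(X)$.*

⇒ *If $\mu(X)<\infty$, then $\ |\mu(X)-\mu^{\rm lin}(X)|\le\dfrac{\mu(X)^2}{2\sigma_\perp}$.*

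*Both bounds can be attained.*

*Proof.* Abbreviate $\mu=\mu(X)$, $\nu=\mu^{\rm lin}(X)$ and $\sigma=\sigma_\perp$.

(Part 1.) Let $E$ attain $\mu$, and put $F=E+\frac12A_\perp(A_\perp^tA_\perp)^{-1}E^tE$. Every Gram function has $V^tA_\perp=WA_\perp^tA_\perp$, so $\hat\ell(F,0)=\ell(A+E)$. Hence

$$\nu\le\|F\|_F\le\mu+\mu^2/(2\sigma).$$

(Part 2.) Suppose $\nu\le\sigma/2$. Let $\tau\in[0,\sigma]$ solve $\tau-\tau^2/(2\sigma)=\nu$, so that $\tau\le2\nu$. Every $\ell$ in the cone generated by the $\ell_Y$ satisfies

$$\ell(A)\le2\nu\|V\|_F,\qquad \|V\|_F\ge\|A_\perp W\|_F\ge\sigma\|W\|_F .$$

If $V\ne0$, then $E=-\tau V/\|V\|_F$ gives

$$\ell(A+E)\le\|V\|_F\,(2\nu-2\tau+\tau^2/\sigma)=0.$$

If $V=0$, then $E=0$ gives $\ell(A+E)\le0$. In both cases $\varphi(\ell)\le\tau^2$ whenever $\varphi(\ell)$ is defined. Theorem 4.1 now shows $\mu\le\tau\le2\nu$. Since $t-t^2/(2\sigma)$ increases on $[0,\sigma]$, it follows that $\mu-\mu^2/(2\sigma)\le\nu$. This last inequality also holds when $\nu>\sigma/2$ and $\mu$ is finite, because its left side never exceeds $\sigma/2$.

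(Part 3.) Take $m=n=d=1$, $A=\sigma$, $B=0$, and $g(u)=-cu^2$ on the feasible set $\{0,1\}$. For $X=0$ and $c>\sigma^2$ one has $\mu=\sqrt c-\sigma$ and $\nu=\mu+\mu^2/(2\sigma)$. For $X=1$ and $0\le c<\sigma^2$ one has $\mu=\sigma-\sqrt c$ and $\nu=\mu-\mu^2/(2\sigma)$. In the second case $c=0$ gives $\mu=2\nu$. ∎

### 4.4 Convex Penalties

When $g$ is convex, the competitors in (1) merge into a single direction. Let $g'(x;p)$ be the one-sided directional derivative. If $g$ has no subgradient at $x$, then no perturbation makes $x$ a solution. Otherwise $g'(x;\cdot)$ is sublinear and never $-\infty$.

**Theorem 4.3 (Convex Penalties)** *Suppose $d=1$, and $g$ is convex with a subgradient at $x\ne0$. For $\|q\|<\|x\|$ let*

$$\psi(q)=\frac{\|r\|^2}{\|x\|^2}-\frac{\|r-Aq\|^2}{\|x\|^2-\|q\|^2}-\frac{g'(x;q)}{\|x\|^2+x^tq}.$$

⇒ *The function $\psi$ is concave in the variable $p=q/(\|x\|^2+x^tq)$, and*

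$$\mu(x)^2=\sup_{\|q\|<\|x\|}\psi(q)\tag{7}$$

*in each of these cases:*

1. *$m>n$;*
2. *the supremum is attained;*
3. *$g$ is the indicator function of a convex set.*

⇒ *If $q$ attains the supremum, then an optimal backward error is*

$$E_q=\frac{(r-s)x^t-sq^t}{\|x\|^2},\qquad s=\frac{\|x\|^2\,(r-Aq)}{\|x\|^2-\|q\|^2}.$$

*Proof.* (Part 1.) Write $\xi=\|x\|$. The vector $x$ minimizes $f_C$ exactly when

$$2p^tC^t(b-Cx)-c\le0\quad\text{for all $p$ and all real }c\ge g'(x;p).$$

By sublinearity the left sides form a convex cone of Gram functions. They have $W=-(px^t+xp^t)$, so $I+W\succ0$ exactly on the open convex set $\mathcal D=\{p:x^tp+\xi\|p\|<1\}$. The supremum in Theorem 3.3 is that of $h(p)-g'(x;p)$ over $\mathcal D$, where

$$h(p)=\min_E\big\{\|E\|_F^2+2p^t(A+E)^t(r-Ex)\big\}.\tag{8}$$

The function $h$ is concave because it is a minimum of affine functions. It is smooth on $\mathcal D$ by (5).

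The map $q\mapsto p$ carries the ball $\|q\|<\xi$ onto $\mathcal D$, with inverse $q=\xi^2p/(1-x^tp)$. Direct substitution gives

$$r-E_qx=\frac{\xi^2+x^tq}{\xi^2}\,s,\qquad (A+E_q)p=\frac{r-s}{\xi^2}.$$

Hence $E_q$ satisfies the stationarity equation $E+(r-Ex)p^t-(A+E)px^t=0$ of the strictly convex problem (8). Evaluating there, the terms in $x^tq$ cancel and leave

$$h(p)=\frac{\|r-s\|^2+2(r-s)^ts}{\xi^2}+\frac{\|s\|^2\|q\|^2}{\xi^4}=\rho^2-\frac{\|r-Aq\|^2}{\xi^2-\|q\|^2}.$$

Thus $h(p)-g'(x;p)=\psi(q)$. Theorem 3.3 gives $\mu(x)^2\ge\sup\psi$ for every $m$, with equality in case 1.

(Part 2.) Suppose $q$ attains the supremum. The gradient of $h$ at the corresponding $p$ is $v=2(A+E_q)^t(r-E_qx)$. Compare $p$ with $p+ty$ for small $t>0$. Sublinearity gives $v^ty\le g'(x;y)$ for every $y$, so $x$ minimizes $f_{A+E_q}$. Comparing $p$ with $(1\pm t)p$ gives $v^tp=g'(x;p)$. Therefore $\psi(q)=\|E_q\|_F^2\ge\mu(x)^2$. This proves case 2 and the last conclusion.

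(Part 3.) In case 3, replacing the feasible set by $x+T(x)$ changes neither side of (7). Then $\sup\psi=\rho^2-\kappa$, where

$$\kappa=\inf_{q\in T(x),\ \|q\|<\xi}\ \frac{\|r-Aq\|^2}{\xi^2-\|q\|^2}.$$

If $\kappa=0$, then $E=rx^t/\xi^2$ proves (7), since it has norm $\rho$ and makes the residual vanish. Suppose $\kappa>0$. If a minimizing sequence had a limit point $q$ with $\|q\|=\xi$, then $Aq=r$. The points $tq$ with $t\uparrow1$ would then give $\kappa=0$. So the infimum is attained, and case 2 applies. ∎

### 4.5 Calculable Estimate

For a convex feasible set, and a feasible $x$ with $x\ne0$ and $r\neq0$, define

$$\tilde\mu(x)=\max_{p\in T(x),\ \|p\|=1}\frac{(r^tAp)_+}{(\|r\|^2+\|x\|^2\|Ap\|^2)^{1/2}}.\tag{9}$$

Set $\tilde\mu(x)=0$ if $r=0$. In (2) and (9), a maximum over no vectors is $0$. Without constraints, (9) is the estimate of Karlson and Waldén. Minimizing along each ray of $T(x)$ shows

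$$\|x\|^2\,\tilde\mu(x)^2=\|r\|^2-\min_{q\in T(x)}\big(\|r-Aq\|^2+\rho^2\|q\|^2\big).$$

So the estimate costs one damped problem over the tangent cone. For nonnegative least squares, the constraints of that problem are $q_i\ge0$ wherever $x_i=0$.

**Theorem 4.4 (Convex Constraints)** *Suppose $\mathcal X$ is convex, $0\ne x\in\mathcal X$, and $r\ne0$. Let $A$ have any shape and rank.*

⇒ *The optimal backward error of $x$ for $\min_{u\in\mathcal X}\|b-Au\|$ has the size in (2).*

⇒ *It satisfies $\mu(x)\le\rho$ and*

$$\tilde\mu(x)\le\mu(x)\le\Big(1+\frac{\mu(x)^2}{\rho^2}\Big)^{1/2}\tilde\mu(x)\le\sqrt2\,\tilde\mu(x).\tag{10}$$

*Proof.* Fix a unit vector $p\in T(x)$, let $\tilde r=r/\|x\|$, and put

$$\alpha=\tfrac12\big(\|Ap+\tilde r\|-\|Ap-\tilde r\|\big),\qquad \beta=\tfrac12\big(\|Ap+\tilde r\|+\|Ap-\tilde r\|\big).$$

Then $\tilde r^tAp=\alpha\beta$ and $\|Ap\|^2+\rho^2=\alpha^2+\beta^2$. The triangle inequality gives $|\alpha|\le\rho\le\beta$. For $0\le\tau<1$,

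$$\psi(\tau\|x\|p)=\frac{2\tau\alpha\beta-\tau^2(\alpha^2+\beta^2)}{1-\tau^2}=\alpha^2-\frac{(\alpha-\tau\beta)^2}{1-\tau^2}.$$

The supremum over $\tau$ is $(\alpha_+)^2$. Case 3 of Theorem 4.3 now gives (2) and $\mu(x)\le\rho$. The quotient in (9) equals $\alpha_+/(1+\alpha^2/\beta^2)^{1/2}$. Maximizing over $p$ and using $\beta\ge\rho$ gives (10). ∎

When $r=0$, both sides of (2) vanish.

## 5 Condition Numbers

### 5.1 Literature on Error Bounds

1. For the unconstrained problem of full rank, the Frobenius norm condition number is (3) with $\sigma=\sigma_{\min}(A)$. See Gratton [9] and Grcar [11, thm. 5.1].

2. Lötstedt (1983) gave perturbation bounds under linear inequality constraints [16].

3. Perturbation theory for optimization describes directional derivatives of solutions by quadratic programs over the critical cone [6]. Singular values restricted to cones are also used in error bounds for convex regularization [2].

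The derivation below uses Grcar's device of comparing $\|x-x_0\|$ with $\mu(x)$ [11, thm. 3.5]. Theorem 4.4 takes the place of his smoothness hypotheses.

### 5.2 Error Bound and Condition Number

Let $x_0$ minimize $\|b-Au\|$ over a convex set $\mathcal X$, and put $r_0=b-Ax_0$.

**Theorem 5.1 (Error Bound)** *Suppose $x=x_0+\delta p$ is a nonzero point of $\mathcal X$, where $\delta>0$ and $\|p\|=1$. Then*

$$\delta\|Ap\|^2+|r_0^tAp|\le\tilde\mu(x)\,\big(\|r\|^2+\|x\|^2\|Ap\|^2\big)^{1/2}.\tag{11}$$

*In particular, if $A$ has full column rank, then*

$$\|x-x_0\|\le\frac{(\|r\|^2+\|x\|^2\sigma_{\min}^2)^{1/2}}{\sigma_{\min}^2}\ \tilde\mu(x).$$

*Proof.* Optimality of $x_0$ gives $r_0^tAp\le0$. Since $r=r_0-\delta Ap$, the left side of (11) is $r^tA(-p)$. Now use $-p\in T(x)$ in (9). The second bound follows from $\|Ap\|\ge\sigma_{\min}$. ∎

These bounds have no higher order terms and do not require $x$ to be near $x_0$.

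Define the critical cone and the restricted singular value by

$$\mathcal C=\{p\in T(x_0):r_0^tAp=0\},\qquad \sigma=\min_{p\in\mathcal C,\ \|p\|=1}\|Ap\|.$$

If $\mathcal C=\{0\}$, then $\sigma=\infty$ and (3) is read as $0$. All solutions have the same image under $A$, so $\sigma>0$ implies that $x_0$ is unique. The converse holds for a polyhedron, because every tangent direction is then feasible. The absolute condition number is

$$\chi=\limsup_{E\to0}\ \sup\left\{\frac{\|x-x_0\|}{\|E\|_F}:\ x\text{ solves the problem for }A+E\right\}.$$

**Theorem 5.2 (Condition Number)** *Suppose $\mathcal X$ is closed and convex, $x_0\ne0$, and $\sigma>0$.*

⇒ *The condition number $\chi$ is at most the quantity in (3).*

⇒ *If $\mathcal X$ is a polyhedron, then equality holds.*

*Proof.* (Part 1.) Fix a sphere about $x_0$. On its compact intersection with $\mathcal X$, the objective is strictly larger than at $x_0$, and this persists for small $E$. By convexity the perturbed problem then has solutions, and they all lie inside the sphere. Hence the perturbed solutions converge to $x_0$ as $E\to0$.

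Consider $E_j\to0$ with solutions $x_j=x_0+\delta_jp_j\ne x_0$. Pass to a subsequence on which the unit vectors $p_j$ converge to some $p\in T(x_0)$. Since $\tilde\mu(x_j)\le\|E_j\|_F$, equation (11) forces $r_0^tAp=0$. Thus $p\in\mathcal C$ and $\|Ap\|\ge\sigma$. Equation (11) then bounds $\limsup\delta_j/\|E_j\|_F$ by (3). If $\mathcal C=\{0\}$, there is no such sequence and $\chi=0$.

(Part 2.) Let $\mathcal X$ be a polyhedron with $\mathcal C\ne\{0\}$. Choose a unit vector $p\in\mathcal C$ that attains $\sigma$, and put $w=A^tAp-\sigma^2p$. The form $\|Ac\|^2-\sigma^2\|c\|^2$ is nonnegative on $\mathcal C$ and vanishes at $p$. Therefore $w^tp=0$, and $w^tc\ge0$ for $c\in\mathcal C$.

Each of the finitely many generators $c$ of $T(x_0)$ either lies in $\mathcal C$ or has $r_0^tAc<0$. So for small $t\ge0$, the vector $v=A^tr_0-tw$ satisfies $v^tc\le0$ on $T(x_0)$. For small $\delta>0$ the point $x=x_0+\delta p$ is feasible. Since $v^tp=0$, every $u\in\mathcal X$ has $v^t(u-x)=v^t(u-x_0)\le0$. Thus $v^tq\le0$ for all $q\in T(x)$.

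Now put

$$M=\|r_0\|^2I+\|x_0\|^2A^tA,\qquad \omega^2=p^tMp=\|r_0\|^2+\|x_0\|^2\sigma^2,$$

and take $t=\delta\|r_0\|^2/\omega^2$. Then $A^tr-v=-(\delta\sigma^2/\omega^2)Mp$. The Cauchy–Schwarz inequality gives

$$r^tAq\le\frac{\delta\sigma^2}{\omega}\,(q^tMq)^{1/2}\qquad\text{for }q\in T(x).$$

Because $\|r\|\ge\|r_0\|$ and $\|x\|\to\|x_0\|$, it follows that $\tilde\mu(x)\le(1+o(1))\,\delta\sigma^2/\omega$ as $\delta\to0$.

The same bound holds for $\mu(x)$. If $r_0\ne0$, then $\mu(x)/\rho\to0$ and (10) applies. If $r_0=0$, then $\mu(x)\le\rho=\delta\sigma/\|x\|$, while $\omega=\|x_0\|\sigma$. Finally $\mu(x)>0$, since $x_0$ is the only solution. The optimal backward errors of these $x$ therefore show

$$\chi\ge\limsup_{\delta\to0}\frac{\delta}{\mu(x)}\ge\frac{\omega}{\sigma^2}.\qquad∎$$

The theorem requires neither full rank nor strict complementarity. The relative condition number is $\chi\|A\|_F/\|x_0\|$.

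## 6 Applications

### 6.1 Perturbed Inequality Constraints

Consider minimizing $\|b-Au\|$ subject to finitely many inequalities $c_i^tu\le z_i$. Choose weights $\gamma_i,\zeta_i>0$. An *$\epsilon$-perturbation* has

$$\|E\|_F\le\epsilon,\qquad\|c_i'-c_i\|\le\epsilon\gamma_i,\qquad|z_i'-z_i|\le\epsilon\zeta_i.$$

For $x\neq0$, feasible or not, let $\mu^{\rm all}(x)$ be the infimum of those $\epsilon$ for which $x$ solves some $\epsilon$-perturbed problem. The normals with which constraint $i$ can be made active form the compact convex set

$$\mathcal N_i(\epsilon)=\{c:\|c-c_i\|\le\epsilon\gamma_i,\ |c^tx-z_i|\le\epsilon\zeta_i\}.$$

Put

$$T_\epsilon=\Big\{p:\ c^tp\le0\text{ for all }c\in\bigcup_i\mathcal N_i(\epsilon)\Big\},\qquad \epsilon_0=\max_i\frac{(c_i^tx-z_i)_+}{\gamma_i\|x\|+\zeta_i},$$

and let $\mu(x;T_\epsilon)$ be formula (2) with $T=T_\epsilon$.

**Theorem 6.1 (Perturbed Constraints)** *With this notation,*

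$$\mu^{\rm all}(x)=\inf\{\epsilon\ge\epsilon_0:\ \mu(x;T_\epsilon)\le\epsilon\}.$$

*Proof.* Some $\epsilon$-perturbation makes $x$ feasible exactly when $\epsilon\ge\epsilon_0$. A feasible $x$ is optimal exactly when $v=(A+E)^t(r-Ex)$ is a nonnegative combination of the active normals $c_i'$. These lie in $\mathcal N_i(\epsilon)$. So if $x$ solves an $\epsilon$-perturbed problem, then $v^tp\le0$ on $T_\epsilon$, and hence $\mu(x;T_\epsilon)\le\epsilon$.

Conversely, suppose $\epsilon\ge\epsilon_0$ and $\mu(x;T_\epsilon)\le\epsilon$, and let $\epsilon'>\epsilon$. Let $S_\epsilon$ be the convex hull of the sets $\mathcal N_i(\epsilon)$, which is compact. By Theorem 4.4 and the bipolar theorem, some $E$ with $\|E\|_F\le\epsilon$ places $v$ in the closure of the cone generated by $S_\epsilon$. If $0\notin S_\epsilon$, that cone is closed. If $0\in S_\epsilon$, then $0$ is interior to $S_{\epsilon'}$, which therefore generates $\mathbb R^n$.

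In either case $v=\sum\lambda_ic_i'$ with $\lambda_i\ge0$ and $c_i'\in\mathcal N_i(\epsilon')$. By convexity, at most one normal is needed for each $i$. Put $z_i'=c_i'^{\,t}x$ for the indices in the sum, and perturb the remaining constraints so that they hold at $x$. Then $x$ solves an $\epsilon'$-perturbed problem. ∎

The cones $T_\epsilon$ shrink as $\epsilon$ grows. The infimum can therefore be found by bisection, with no search over active sets.

### 6.2 Nonconvex Problems

Program (6) is semidefinite whenever global optimality is a linear matrix inequality in $N$ and $P$. Here are two examples. Both have $B=0$, so the hypothesis is $m\ge n$.

- **Principal subspaces.** Minimize $\|AU\|_F$ subject to $U^tU=I$. The minimizers span the orthogonal complements of dominant right singular subspaces. By Ky Fan's theorem, $X$ is optimal exactly when $(I-2XX^t)(N-\tau I)$ is symmetric positive semidefinite for some real $\tau$.

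- **Orthogonal Procrustes.** Minimize $\|A_1Q-A_2\|_F$ over orthogonal $Q$, with all of $A=[A_1,A_2]$ perturbable. The matrix $Q$ is optimal exactly when $Q^tN_{12}$ is symmetric positive semidefinite, where $N_{12}$ is the upper right block of $N$.

When no such description is available, a solver can stand in for it. Ahuja and Orlin [1] used the same idea for inverse optimization with linear costs.

**Corollary 6.2 (Testing by Solving)** *Suppose $m\ge n+\operatorname{rank}B$, every feasible $U$ has $\|U\|_F\le\beta$ for some $\beta>0$, and $X$ is feasible with $g(X)$ known. Suppose a solver returns an exact minimizer and its value for any coefficient matrix. For $\epsilon>0$ and $0<\tau<1$ put*

$$D=mn+\frac{n(n+1)}2,\qquad \eta=\frac{\tau}{5n+4(\|A\|_2+\|B\|_F/\beta)/\epsilon}.$$

⇒ *In exact arithmetic, $O(D^2\log(1/\eta))$ solver calls either establish $\mu(X)>\epsilon$, or produce an $E'$ with*

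$$\|E'\|_F\le(1+\tau)\epsilon,\qquad f_{A+E'}(X)-\min f_{A+E'}\le\tau\epsilon^2\beta^2 .$$

*Proof.* Let $\mathcal S$ be the convex set of $(E,H)\in\mathcal K$ with $\operatorname{tr}H\le(1+\tau)^2\epsilon^2$ and all $\hat\ell_Y(E,H)\le\tau\epsilon^2\beta^2$. Use the coordinates $(E/\epsilon,H/\epsilon^2)\in\mathbb R^D$, in which $\mathcal S$ lies in the ball of radius $5$.

The conditions $(E,H)\in\mathcal K$ and the bound on $\operatorname{tr}H$ can be checked and separated directly. If they hold, fold $(E,H)$ to $E'$ by Lemma 3.2 and call the solver on $A+E'$. Its answer $Y$ maximizes $\hat\ell_Y(E,H)$. Either $E'$ is as required, or $\hat\ell_Y$ separates the point from $\mathcal S$. With $O(D^2\log(5/\eta))$ calls to such an oracle, the ellipsoid method [12] finds a point of $\mathcal S$ or shows that $\mathcal S$ contains no ball of radius $\eta$.

It remains to exhibit such a ball when $\mu(X)\le\epsilon$. Let $E_*$ be optimal, and center the ball at $(E_*,E_*^tE_*+4\eta\epsilon^2I)$. Its points satisfy

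$$E^tE-E_*^tE_*\preceq3\eta\epsilon^2I\preceq H-E_*^tE_*\preceq5\eta\epsilon^2I .$$

They therefore lie in $\mathcal K$ and have $\operatorname{tr}H\le(1+5n\eta)\epsilon^2\le(1+\tau)\epsilon^2$. Each $\ell_Y$ has $\|V\|_F\le2\beta(\beta\|A\|_2+\|B\|_F)$, so

$$\hat\ell_Y(E,H)\le4\beta(\beta\|A\|_2+\|B\|_F)\,\eta\epsilon+5\eta\epsilon^2\beta^2\le\tau\epsilon^2\beta^2.\qquad∎$$

### 6.3 Difficulty of the Underdetermined Lasso

Theorem 4.3 gives a concave program for the constraint $\|u\|_1\le\tau$ with any matrix, and for the penalty $2\lambda\|u\|_1$ when $m>n$. With fewer rows than columns the penalty behaves differently.

**Theorem 6.3 (Underdetermined Lasso)** *For $g(u)=2\lambda\|u\|_1$ and $m<n$, deciding whether $\mu(x)^2$ is at most a given integer is NP-hard. This holds even when the data are integers of polynomial magnitude and $x$ is a coordinate vector.*

*Proof.* The reduction is from not-all-equal 3-satisfiability [19]. This asks for signs $w\in\{\pm1\}^k$ such that each of several given sums $\pm w_i\pm w_j\pm w_l$ has magnitude $1$. Assume $k\ge2$.

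Index the rows by $0,\dots,k$, with unit vectors $e_0,\dots,e_k$. Put $\lambda=k^2-k$, $b=2ke_0$ and $K=640k$. The first column of $A$ is $(k-1)e_0$. The other columns are $K$ copies of each of the following:

- the vector $(k-1)e_0$;
- the vectors $\lambda e_i$ for $1\le i\le k$;
- the vector $\lambda(\pm e_i\pm e_j\pm e_l)$ for each given sum.

Let $x=(1,0,\dots,0)^t$. Write $a_j'$ for the perturbed columns, and write the perturbed residual as $s=b-a_1'=(k+t,w)$. Then $x$ is a solution exactly when $s^ta_1'=\lambda$ and $|s^ta_j'|\le\lambda$ for $j>1$.

The equation says $t^2+\|w\|^2=k$. It implies $\|s\|\le2k$, and it makes the squared change in the first column equal to $k+1-2t$. For fixed $s$, the least squared change in column $j>1$ is $(|s^ta_j|-\lambda)_+^2/\|s\|^2$. For the three kinds of column define the *violation* $y$ to be, respectively,

$$t_+,\qquad(|w_i|-1)_+,\qquad(|\pm w_i\pm w_j\pm w_l|-1)_+ .$$

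The least squared change is at least $y^2/16$, and it is zero when $y=0$.

Satisfying signs $w$, with $t=0$, show that $\mu(x)^2\le k+1$. Conversely, suppose $\mu(x)^2\le k+1$. Then $t\ge0$, and every violation has $Ky^2/16\le2t$. Taking $y=t$ shows $t\le\eta$, where $\eta=32/K=1/(20k)$. Every violation is consequently at most $\eta$. Hence

$$w_i^2\ge k-\eta^2-(k-1)(1+\eta)^2\ge1-3k\eta=0.85 .$$

A sum whose three terms have the same sign would have magnitude above $2.7$, which exceeds $1+\eta$. So the signs of $w$ solve the instance. ∎

## 7 Conclusion

### 7.1 Summary

The matrices for which a given $X$ is a solution generally form a nonconvex set. That set is nevertheless defined by inequalities that are linear in $C^tC$ and $B^tC$, whatever the feasible set and penalty may be. When $m\ge n+\operatorname{rank}B$, relaxing these products costs nothing (Lemma 3.2). This determines the size of the optimal backward error (Theorem 4.1) and, when $\sigma_\perp>0$, the accuracy of its linearization (Theorem 4.2).

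For convex constraints and one right side, the formula of Waldén, Karlson and Sun and the factor $\sqrt2$ for its estimate both extend, with the tangent cone in place of $\mathbb R^n$ (Theorems 4.3 and 4.4). For polyhedra, the condition number formula extends with the critical cone in place of $\mathbb R^n$ (Theorem 5.2).

### 7.2 Open Questions

1. Can the backward error of the underdetermined Lasso be estimated within a constant factor in polynomial time?

2. What is the exact condition number when the constraints are perturbed as in Section 6.1, or when the feasible set is curved?

3. Theorem 4.4 gives a practical test for algorithms for nonnegative and bound constrained least squares. Which of the algorithms in common use are backward stable?

## Nomenclature

| Symbol | Meaning |
|---|---|
| $A_\perp$, $\sigma_\perp$ | part of $A$ orthogonal to $\operatorname{col}(B)$, and its smallest singular value |
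| $\mathcal C$, $\sigma$ | critical cone, and smallest singular value of $A$ on it |
| $\chi$ | absolute condition number with respect to $A$ |
| $\ell$, $\hat\ell$ | Gram function, and its affine extension to $\mathcal K$ |
| $\mu$ | size of the optimal backward error, equation (4) |
| $\mu^{\rm lin}$, $\tilde\mu$ | linearized estimate, and calculable estimate (9) |
| $r$, $r_0$, $\rho$ | residuals of $x$ and $x_0$, and the ratio $\lVert r\rVert/\lVert x\rVert$ |
| $T(x)$ | tangent cone of the feasible set at $x$ |

## References

[1] R. K. Ahuja and J. B. Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

[2] D. Amelunxen, M. Lotz, and J. Walvin. Effective condition number bounds for convex regularization. arXiv:1707.01775.

[3] A. Beck. Quadratic matrix programming. *SIAM Journal on Optimization*, 17(4):1224–1238, 2007.

[4] R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37(2):165–191, 2019.

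[5] J. Blanchet, Y. Kang, and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability*, 56(3):830–857, 2019.

[6] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[7] X.-W. Chang, G. H. Golub, and C. C. Paige. Towards a backward perturbation analysis for data least squares problems. *SIAM Journal on Matrix Analysis and Applications*, 30(4):1281–1301, 2008.

[8] A. J. Cox and N. J. Higham. Backward error bounds for constrained least squares problems. *BIT*, 39(2):210–227, 1999.

[9] S. Gratton. On the condition number of linear least squares problems in a weighted Frobenius norm. *BIT*, 36(3):523–530, 1996.

[10] S. Gratton, P. Jiránek, and D. Titley-Peloquin. On the accuracy of the Karlson–Waldén estimate of the backward error for linear least squares problems. *SIAM Journal on Matrix Analysis and Applications*, 33(3):822–836, 2012.

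[11] J. F. Grcar. Optimal sensitivity analysis of linear least squares. Report LBNL-52434, Lawrence Berkeley National Laboratory, 2003.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.

[13] E. Hallman. A variational equation and lower bound for the linear least-squares backward error. arXiv:2605.09211, 2026.

[14] R. Karlson and B. Waldén. Estimation of optimal backward perturbation bounds for the linear least squares problem. *BIT*, 37(4):862–869, 1997.

[15] D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen, and S. Shafieezadeh-Abadeh. Wasserstein distributionally robust optimization: theory and applications in machine learning. *INFORMS TutORials in Operations Research*, pages 130–166, 2019.

[16] P. Lötstedt. Perturbation bounds for the linear least squares problem subject to linear inequality constraints. *BIT*, 23:500–519, 1983.

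[17] A. N. Malyshev. Optimal backward perturbation bounds for the LSS problem. *BIT*, 41:430–432, 2001.

[18] J. L. Rigal and J. Gaches. On the compatibility of a given solution with the data of a linear system. *Journal of the ACM*, 14(3):543–548, 1967.

[19] T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings of the Tenth ACM Symposium on Theory of Computing*, pages 216–226, 1978.

[20] J.-G. Sun. Optimal backward perturbation bounds for the linear least-squares problem with multiple right-hand sides. *IMA Journal of Numerical Analysis*, 16(1):1–11, 1996.

[21] B. Waldén, R. Karlson, and J.-G. Sun. Optimal backward perturbation bounds for the linear least squares problem. *Numerical Linear Algebra with Applications*, 2(3):271–286, 1995.
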